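# Counting the Tile Combinations of Dense Circle Packings in a Unit Square – an Arithmetic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer-aided optimality proofs for packing $n$ equal circles in a square split the square into tiles and discard the tile combinations that cannot reach a known objective value $\tilde f$. We ask how many combinations do reach it. For uniform rectangular tiles with sides comparable to $\tilde f$, we determine the logarithm of this number up to a constant factor, provided that $\tilde f$ corresponds to at least half the hexagonal density and is at least a large constant times $1/n$ below the optimum. The upper bound holds up to the optimum itself. The answer depends on the arithmetic of the ratio $\sigma$ of $\tilde f$ to the tile side. For square tiles, fixed $\sigma$ and such a gap of order $1/n$, the logarithm has order $n$ if $\sigma^2$ is a norm from $\mathbb Q(\sqrt{-3})$ and order $n^{3/4}$ for the other rational $\sigma^2$. For almost every $\sigma$ it is $n^{5/6+o(1)}$.

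**Keywords:** circle packing, branch-and-bound methods, tiling, Diophantine approximation

**AMS Subject Classification:** 52C15, 52C26, 11J25, 90C26

## 1. Introduction

We study circle packing in its point packing form: *locate $n$ points in the unit square so that their smallest distance is as large as possible.* The optimum is

$$f_n^*=\max_{p_1,\dots,p_n\in[0,1]^2}\ \min_{i<j}|p_i-p_j|.$$

The computer-aided solutions of this problem [4, 7, 13], including the interval proofs for $28\le n\le 33$ [8, 9, 10], rely on *tiling*. Given a lower bound $\tilde f$ of $f_n^*$, the square is divided into tiles of diameter less than $\tilde f$. A set of $n$ tiles is eliminated when it is shown to carry no packing of value at least $\tilde f$. Markót [8] identified the number of these sets as the obstacle at $n=28$. By eliminating whole patterns of tiles and using symmetry, he reduced $\binom{42}{28}$ combinations to six.

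How far can such a reduction go for large $n$? A combination that does carry a packing of value $\tilde f$ survives every correct feasibility test, so the number of these combinations limits what elimination can achieve. We know of no earlier asymptotic estimate for it except the number of all combinations, which is exponential in $n$.

The present paper determines the order of its logarithm when $\tilde f$ lies below $f_n^*$ by at least a large constant times $1/n$, under the mild restrictions (1) and (2) below. For larger $\tilde f$ we prove the upper bound only. The result is very sensitive to the tile size. For a gap of order $1/n$ in the above range, square tiles of side $\tilde f/1.6$ leave $\exp(\Theta(n))$ combinations. Tiles of side $\tilde f/\sqrt{2.5}$, which are about one percent larger, leave only $\exp(\Theta(n^{3/4}))$.

The norms from $\mathbb Q(\sqrt{-3})$ also appear in hard-disc models with centres restricted to a grid [12]. Here the centres are free, and the grid only records their positions. For typical tile sizes we need small values of a ternary quadratic form. Bourgain [2] obtained the required exponent under the Lindelöf hypothesis, and we prove it unconditionally for the family that occurs here.

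## 2. Tile combinations and the main estimate

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

Divide the unit square into $k$ columns and $l$ rows of equal closed tiles, where

$$k^{-2}+l^{-2}<\tilde f^{\,2},\qquad \alpha:=k\tilde f\le10,\qquad \beta:=l\tilde f\le 10. \tag{1}$$

Thus $\alpha,\beta>1$. A set of $n$ tiles is a *feasible combination* if one can choose a point in each of them with all distances at least $\tilde f$. Let $T$ be the number of feasible combinations. We measure the loss against the hexagonal density by

$$\varepsilon:=\max\Big\{\tilde f,\ 1-\tfrac{\sqrt3}{2}\,n\tilde f^{\,2}\Big\},\qquad\text{and assume }\ \varepsilon\le\tfrac12 . \tag{2}$$

Let $\Lambda=\mathbb Z+\mathbb Z\omega\subset\mathbb C=\mathbb R^2$, $\omega=e^{i\pi/3}$, be the hexagonal lattice. Write $\langle x\rangle$ for the distance from a real number $x$ to the set

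$$\mathcal L=\{|z|: z\in\Lambda\}=\{\sqrt{a^2+ab+b^2}: a,b\in\mathbb Z\}.$$

For $\sigma>0$ put

$$H(\sigma,\varepsilon)=\min_{m=1,2,\dots}\Big(m+\frac{\langle m\sigma\rangle}{\varepsilon}\Big).$$

**THEOREM 1.** *Assume (1) and (2), and let $H=\min\{H(\alpha,\varepsilon),H(\beta,\varepsilon)\}$. There are absolute constants $c,C>0$ and $C_0>1$ such that*

$$T\le \exp(Cn/H),\qquad\text{and}\qquad T\ge\exp(cn/H)\quad\text{if }\varepsilon\ge C_0\tilde f .$$

*Scaling.* In Sections 3 and 4 we enlarge the square to $[0,s]^2$, where $s=1/\tilde f\ge 1/\varepsilon$. Distances must then be at least 1. The *grid lines* are the vertical lines with abscissa in $\alpha^{-1}\mathbb Z$ and the horizontal lines with ordinate in $\beta^{-1}\mathbb Z$. By (2), $s^2\le\sqrt3\,n$.

*Known results.* We use the following four facts. Here $B$ is a disc of radius $r$, and $Eu=\frac12(\nabla u+\nabla u^{\mathsf T})$.

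1. *Blichfeldt's bound* [1]. Suppose that a convex body of volume $V$ in $\mathbb R^d$ contains $d+1$ affinely independent points of a lattice of determinant $A$. Then it contains at most $d!\,V/A+d\le(d+1)!\,V/A$ lattice points.
2. *The Sobolev–Poincaré inequality* [3, Section 5.6]. If $F$ has bounded variation on $B$ and mean $\bar F$, then $\|F-\bar F\|_{L^2(B)}$ is at most $C$ times the total variation of $F$.
3. *The Korn–Poincaré inequality* [14, Chapter II]. For a Lipschitz map $u:B\to\mathbb R^2$ there are a vector $b$ and a skew-symmetric matrix $S$ with $\int_B|u(x)-b-Sx|\,dx\le Cr\int_B|Eu|$.
4. *Van der Corput's estimate* [16, Theorems 5.9, 5.11, 5.13]. For each $A\ge1$ there is $\kappa>0$ such that $\sum_{K<h\le2K}h^{i\tau}=O_A(K^{1-\kappa})$ whenever $K^{1/2}\le|\tau|\le K^A$.

*The dual lattice.* The vectors $v$ with $v\cdot z\in\mathbb Z$ for all $z\in\Lambda$ form the lattice $\Lambda^*=(2i/\sqrt3)\Lambda$, which contains $2\Lambda$.

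**LEMMA 1.** *Let $\sigma\ge1$ and $0<\varepsilon\le1$.*

*(a) $H(\sigma,\varepsilon)\le3\varepsilon^{-1/2}$.*

*(b) For all integers $m\ge1$ and all $v\in\Lambda^*$ we have $m+\big||v|-m\sigma\big|/\varepsilon\ge H(\sigma,\varepsilon)/3$.*

*(c) There is such a pair with $m+\big||v|-m\sigma\big|/\varepsilon\le140\,H(\sigma,\varepsilon)$ and $\big||v|-m\sigma\big|\le m\sigma/10$, for which $v$ makes an angle of at least $10^\circ$ with every unit vector of $\Lambda$.*

*Proof.* The set $\mathcal L$ contains the positive integers and $\sqrt3$, and it is closed under multiplication. By Dirichlet's theorem, for each integer $M\ge1$ some $m\le M$ has $\langle m\sigma\rangle\le1/M$. Taking $M=\lceil\varepsilon^{-1/2}\rceil$ gives (a). Part (b) follows from $3|v|\in\mathcal L$.

For (c), let $m_0$ attain the minimum defining $H(\sigma,\varepsilon)$. If $\langle m_0\sigma\rangle>1/10$, replace $m_0$ by the Dirichlet value for $M=10$. This multiplies $m_0+\langle m_0\sigma\rangle/\varepsilon$ by at most 10. Choose $z\in\Lambda$ with $|z|$ nearest to $m_0\sigma$, and put $m=14m_0$. The vectors $14z$ and $2(5+3\omega)z$ belong to $\Lambda^*$ and have length $14|z|$, so both satisfy the two inequalities. Their directions differ by $21.78\ldots^\circ$, so one of them satisfies the angle condition. ∎

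## 3. A construction of many feasible combinations

We prove the lower bound of Theorem 1. The idea is to deform the hexagonal lattice slightly so that many of its points lie on grid lines. Each such point can then choose between two tiles.

Assume $\varepsilon\ge C_0/s$, so that $n=\frac2{\sqrt3}s^2(1-\varepsilon)$. By symmetry we may assume $H=H(\alpha,\varepsilon)$. Take $m,v$ from Lemma 1(c) with $\sigma=\alpha$, and put

$$\lambda=\frac{|v|}{m\alpha},\qquad \delta=|\lambda-1|+\varepsilon\le 0.6 .$$

Then $m\delta/\varepsilon\le140H$.

*The deformed lattice.* Rotate $\Lambda$ and $v$ so that $v$ points along the positive first axis. Let $\Gamma$ be the image of the rotated lattice under $\operatorname{diag}(\lambda,1+40\delta)$. The image of a unit vector of $\Lambda$ has squared length at least $1-2\delta+80\delta\sin^210^\circ>1$. The other nonzero vectors of $\Gamma$ have length at least $0.9\sqrt3>1$.

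The lattice $\Gamma$ has a fundamental cell of bounded diameter and of area $A\le\frac{\sqrt3}2(1+C\delta)$. The image of $z$ has abscissa $(v\cdot z)/(m\alpha)$. Hence $\Gamma$ lies in the group $G=(m\alpha)^{-1}\mathbb Z\times\mathbb R$.

*Points on grid lines.* Let $\theta=c_1\varepsilon/\delta$ with a small absolute constant $c_1$, and let $R=(0,s)\times(0,\theta s)$. Translate $\Gamma$ by a uniformly random element of $G/\Gamma$. Each vertical line of $G$ then carries on average $1/(m\alpha A)$ points per unit length. The rectangle $R$ is crossed by $k-1\ge\alpha s/2$ vertical grid lines. So some translate has at least

$$\frac{\theta s^2}{2mA}\ge \frac{c\,c_1n}{H}$$

points in $R$ on these lines. Call them *marked*.

*Completing the packing.* Take all points of this translate in $R$, and all points of $(1+c_1\varepsilon)\Lambda$ in $(0,s)\times(\theta s+1,s)$. All distances exceed 1. The number of points is at least

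$$\tfrac2{\sqrt3}s^2(1-C\theta\delta-2c_1\varepsilon)-Cs .$$

This is at least $n$ if $c_1$ is small and $C_0$ is large. Keep exactly $n$ points, including as many marked ones as possible. At least $cn/H$ marked points remain.

No closed tile contains two of the points. Give each marked point a tile containing it, on its left or on its right at will, and give each other point a fixed tile containing it. Different choices produce different feasible combinations, so $T\ge2^{cn/H}$. ∎

Since all distances exceed 1, the points can be moved into the interiors of their tiles. The bound therefore does not depend on the convention that tiles are closed.

## 4. The upper bound

We describe every feasible combination by $O(n/H)$ bits. The square will be cut into blocks in which the packing is close to a hexagonal lattice. Within a block, separate information is needed mainly for the lattice points near grid lines.

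Throughout, $P\subset[0,s]^2$ is a set of $n$ points with distances at least 1.

### 4.1. WASTED AREA

Let $W(p)$ be the intersection of the Voronoi cell of $p\in P$ with the disc of radius $1/\sqrt3$ about $p$. Put

$$w(p)=\operatorname{area}W(p)-\tfrac{\sqrt3}2,\qquad w(X)=\sum_{p\in P\cap X}w(p).$$

The next lemma is a quantitative form of a classical proof of Thue's theorem (cf. [5]).

**LEMMA 2.** *We have $w(p)\ge0$ and $w(\mathbb R^2)\le7\varepsilon s^2$. If $w(p)$ is below a suitable absolute constant, then exactly six other points of $P$ are within distance $1.1$ of $p$. They lie within $Cw(p)$ of the six vertices of a regular hexagon of side 1 centred at $p$.*

*Proof.* Each other point $q$ with $|q-p|<2/\sqrt3$ cuts a cap from the disc. Its half-angle is $\varphi_q=\arccos(\sqrt3|q-p|/2)\le\pi/6$, and its area is $a(\varphi_q)$, where $a(\varphi)=(\varphi-\sin\varphi\cos\varphi)/3$. No point of the plane is at distance less than $1/\sqrt3$ from three points of $P$. So the caps do not overlap, and $\sum\varphi_q\le\pi$. With $\mu=6a(\pi/6)/\pi$ we obtain

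$$w(p)=\mu\Big(\pi-\sum_q\varphi_q\Big)+\sum_q\big(\mu\varphi_q-a(\varphi_q)\big).$$

By strict convexity of $a$, we have $\mu\varphi-a(\varphi)\ge c\min\{\varphi,\pi/6-\varphi\}$ on $[0,\pi/6]$. Hence $w(p)\ge0$.

For small $w(p)$ it also follows that exactly six half-angles exceed $\pi/12$, and that these are at least $\pi/6-Cw(p)$. The six corresponding points are within $1+Cw(p)$ of $p$, and their directions differ by at least $\pi/3-Cw(p)$. This gives the hexagon. All other points are at distance at least $(2/\sqrt3)\cos(\pi/12)>1.1$.

Finally, the sets $W(p)$ do not overlap, so $w(\mathbb R^2)\le(s+2)^2-\frac{\sqrt3}2n\le\varepsilon s^2+4s+4\le7\varepsilon s^2$. ∎

### 4.2. RIGIDITY ALONG STRIPS

For a square $Q$, let $\lambda Q$ be the concentric square enlarged $\lambda$ times. For a unit vector $e$, let $e^\perp$ be its rotation by a right angle.

**LEMMA 3.** *There is an absolute constant $0<c_0\le1/2$ with the following property. Let $Q$ be a square of side $r\ge1$ that meets $P$, and suppose $D:=w(100Q)\le c_0$. Then there are a congruent copy $\Gamma$ of $\Lambda$ and a map $\psi:\Gamma\cap3Q\to P$, whose image contains $P\cap Q$, with $|\psi(\gamma)-\gamma|\le1/10$. Moreover, for every unit vector $e$ there are numbers $G_j\ge0$, $j\in\mathbb Z$, such that*

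$$\sum_jG_j\le CD,\qquad |(\psi(\gamma)-\gamma)\cdot e|\le G_j\quad\text{whenever }|\gamma\cdot e^\perp-j|\le2 .$$

*Proof. Labelling the points.* We construct a reference lattice, as is usual in crystallization proofs (cf. [15]). Fix $p_0\in P\cap Q$. Lemma 2 applies to all points of $P$ within $49r$ of $p_0$. Join points at distance at most $1.1$. Each of the points just mentioned is then surrounded by six nearly equilateral triangles.

Give each triangle the metric of the unit equilateral triangle. The resulting surface is flat and has no boundary within intrinsic distance $30r$ of $p_0$. Its exponential map at $p_0$ is therefore a local isometry on the disc $B(0,30r)$, and we may choose it to take the triangles of $\Lambda$ to triangles. Returning to the actual triangles, we obtain an orientation-preserving map

$$\psi:B(0,30r)\to\mathbb R^2,\qquad\psi(0)=p_0,$$

which is affine on lattice triangles and maps lattice points into $P$. For each lattice point $z$ there is a rotation $R_z$ with

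$$|\nabla\psi-R_z|\le Cw(\psi(z))\quad\text{on the six triangles at }z. \tag{3}$$

For small $c_0$, the map $\psi$ is a local homeomorphism that changes the lengths of curves by a factor of at most $1.01$ in either direction. As in [6], lifting the segments from $p_0$ gives a continuous right inverse of $\psi$ on $B(p_0,29r)$. By uniqueness of lifts it is also a left inverse on $B(0,20r)$. Thus $\psi$ is injective on $B(0,20r)$, and $Q\subset\psi(B(0,2r))$.

Every point of an image triangle is at distance less than 1 from a vertex. Hence $P\cap Q\subset\psi(\Lambda\cap B(0,2r))$.

*Choosing the rigid motion.* Let $B=B(0,10r)$. By (3) and injectivity, the total variation of $\nabla\psi$ on $B$ is at most $CD$. The same bound holds for the $L^1$ and $L^2$ norms of $\operatorname{dist}(\nabla\psi,SO(2))$. The Sobolev–Poincaré inequality therefore gives a rotation within $CD$ of $\nabla\psi$ in $L^2(B)$.

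After rotating the reference lattice, $u(x)=\psi(x)-x$ satisfies the first of the bounds

$$\|\nabla u\|_{L^2(B)}\le CD,\qquad \int_B|Eu|\le CD. \tag{4}$$

The second follows from the first, since $2Eu=\nabla\psi^{\mathsf T}\nabla\psi-I-\nabla u^{\mathsf T}\nabla u$ and $D\le1$.

The Korn–Poincaré inequality now gives $b,S$ with $\int_B|u-b-Sx|\le CrD$. Also $\int_B|u-\bar u|\le Cr\int_B|\nabla u|\le Cr^2D$. Comparing these bounds yields $|S|\le CD/r$. Consequently the rigid motion $\rho(x)=b+\exp(S)x$ differs from $b+x+Sx$ by at most $CD^2/r$ on $B$.

Replace $\psi$ by $\psi\circ\rho^{-1}$, the disc $B$ by $\rho(B)$, and the reference lattice by its image $\Gamma$. The new displacement $u=\psi-\mathrm{id}$ still satisfies the first bound in (4), and hence the second. It also satisfies $\int_B|u|\le CrD$. Thus

$$\int_B\chi\le CD,\qquad\text{where }\chi=|u|/r+|Eu|.$$

*Integrating along lines.* Let $\gamma\in\Gamma$ be within $5r$ of the centre of $B$, and take a lattice triangle with vertex $\gamma$. Every chord of $B$ in direction $e$ that meets this triangle has length at least $r$. The derivative of $u\cdot e$ along the chord is $e\cdot(Eu)e$. So on the whole chord, $|u\cdot e|$ is at most the integral of $\chi$ over the chord.

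Since $u$ is affine on the triangle, $|u(\gamma)\cdot e|$ is at most $C$ times the integral of $|u\cdot e|$ over the triangle. If $|\gamma\cdot e^\perp-j|\le2$, it follows that

$$|u(\gamma)\cdot e|\le G_j:=C\int_{\{x\in B:\ |x\cdot e^\perp-j|\le3\}}\chi .$$

These numbers have sum at most $CD$. In particular, $|u(\gamma)|\le CD\le1/10$.

The centre of $B$ is thus within $1/10$ of $p_0$, so the estimates apply to all of $\Gamma\cap3Q$. They also show that the lattice points labelling $P\cap Q$ lie in $3Q$. ∎

### 4.3. LATTICE POINTS NEAR THE GRID LINES

The direction $e$ in Lemma 3 is arbitrary. We choose it so that no strip contains many lattice points near grid lines. Let $\|x\|$ be the distance from $x\in\mathbb R$ to $\mathbb Z$.

**LEMMA 4.** *Let $\xi\in\mathbb R^2$, $|\xi|\ge1$, $r\ge1$ and $\varepsilon r\le t<1/2$. For a unit vector $e$ put*

$$N(e)=\#\{z\in\Lambda:\ |z|\le3r,\ |z\cdot e^\perp|\le1,\ \|\xi\cdot z\|\le t\}.$$

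*For at least nine tenths of all directions $e$,*

$$N(e)\le C\Big(1+rt+\frac{t}{\varepsilon H(|\xi|,\varepsilon)}\Big).$$

*Proof.* Let

$$X(\rho)=\{(z,j)\in\Lambda\times\mathbb Z:\ |z|\le\rho,\ |\xi\cdot z-j|\le t\},$$

and let $V(\rho)\subset\mathbb R^3$ be its linear span. A nonzero element of $X(3r)$ has $|z|\ge1$. Assign it to class 1, 2 or 3 according to $\dim V(|z|)$. The spans increase with $\rho$, so class 1 lies on one line and class 2 in one plane.

For uniformly random $e$, a given $z\ne0$ lies in the strip $|z\cdot e^\perp|\le1$ with probability at most $C/|z|$.

*Class 1.* The vectors $z$ lie on a line through 0. After excluding one percent of the directions, only $O(1)$ of them are in the strip.

*Class 2.* Write the plane as $v\cdot z=mj$, where $(v,m)$ is primitive in $\Lambda^*\times\mathbb Z$ and $m\ge0$. If $m=0$, the vectors $z$ are collinear and we argue as for class 1.

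Let $m\ge1$. The vectors $z$ belong to the sublattice $\{z: v\cdot z\equiv0\pmod m\}$, which has index $m$. If class 2 has an element with $|z|\le\rho$, this sublattice has two independent vectors of length at most $\rho$. By Blichfeldt's bound, class 2 therefore has at most $C\rho^2/m$ elements with $|z|\le\rho$.

Put $\Delta=|m\xi-v|\ge\big|m|\xi|-|v|\big|$. Every element of the class satisfies $|(m\xi-v)\cdot z|\le mt$. If $\Delta>0$, exclude the one percent of directions most nearly perpendicular to $m\xi-v$. For the remaining directions, the elements in the strip satisfy

$$|z|\le\rho_*:=\min\{3r,\ C(1+mt/\Delta)\},$$

where $t/0=\infty$. Summing $C/|z|$ over dyadic ranges, the expected number of elements in the strip with $|z|\le\rho_*$ is at most

$$\frac{C\rho_*}{m}\le C+C\min\Big\{\frac rm,\frac t\Delta\Big\}\le C+\frac{Ct}{\varepsilon}\min\Big\{\frac1m,\frac\varepsilon\Delta\Big\}\le C+\frac{Ct}{\varepsilon H(|\xi|,\varepsilon)} .$$

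The last step is Lemma 1(b).

*Class 3.* By Blichfeldt's bound, this class has at most $C\rho^2t$ elements with $|z|\le\rho$. The expected number in the strip is therefore at most $Crt$.

Markov's inequality completes the proof. ∎

### 4.4. THE CODING PROCEDURE

For each feasible combination fix a packing $P$ that realizes it, so that each point has its own tile. The code is written in five phases. In each phase, the data already written tell the decoder how to read what follows.

**Phase 1: the blocks.** Let $L$ be the largest power of 2 not exceeding $\varepsilon^{-1/2}$. Cover $[0,s]^2$ by a fixed grid of at most $C\varepsilon s^2$ half-open squares of side $L$. Call a square $Q$ *heavy* if $w(400Q)>c_0$. Repeatedly quarter every heavy square of side greater than 1, recording one bit per square. The final squares are the *blocks*.

By Lemma 2, at most $C\varepsilon s^2$ squares of any given size are heavy. So at most $C\varepsilon s^2$ squares of each size occur. Writing $r_Q$ for the side of $Q$ and summing over all squares that occur, we get

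$$\sum_Q\big(r_Q+\log(1/\varepsilon)\big)\le C\varepsilon s^2\big(L+\log^2(1/\varepsilon)\big)\le C\sqrt\varepsilon\,s^2. \tag{5}$$

It suffices to describe, for each block $Q$, the tiles of the points of $P\cap Q$. This takes $O(1)$ bits if $r_Q<100$ or $P\cap Q=\emptyset$. Call the other blocks *large*, and record which they are. They are not heavy, so Lemma 3 applies with $D_Q=w(100Q)$.

Suppose that $Q,Q'$ are large, $100Q$ meets $100Q'$, and $r_{Q'}\le r_Q/4$. Then the parent $Q''$ of $Q'$ satisfies $400Q''\subset400Q$. This is impossible, because $Q''$ is heavy and $Q$ is not. Hence the squares $100Q$ have bounded overlap, and

$$\sum_{Q\text{ large}}\big(r_Q^2+D_Q/\varepsilon\big)\le Cs^2. \tag{6}$$

The remaining phases are carried out for each large block, with $r=r_Q$ and $D=D_Q$.

**Phase 2: the lattice.** Record the smallest number $t=2^i\varepsilon r$, with $i\ge0$ an integer, such that $t\ge D/r$. Then

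$$t\le\varepsilon r+2D/r,\qquad rt\le2,\qquad t\le1/50. \tag{7}$$

Round the position and the orientation of the lattice $\Gamma$ of Lemma 3 to precision $c\varepsilon$. This gives a lattice $\Gamma'$, from a fixed list of at most $C\varepsilon^{-3}$ congruent copies of $\Lambda$, and a rigid motion taking $\Gamma'$ to $\Gamma$ that moves the points of $3Q$ by at most $t$. Record $\Gamma'$. This phase takes $O(\log(1/\varepsilon))$ bits.

Call the points of $\Gamma'\cap2Q$ *sites*. The rigid motion followed by $\psi$ assigns a point $p(x)\in P$ to each site $x$, with $|p(x)-x|<1/5$. Every point of $P\cap Q$ is obtained in this way.

**Phase 3: the boundary.** For each of the $O(r)$ sites within distance 1 of $\partial Q$, record whether $p(x)\in Q$. For the other sites this holds exactly when $x\in Q$.

**Phase 4: the displacements.** Apply Lemma 4, with $\Lambda$ in the orientation of $\Gamma'$, to $\xi=(\alpha,0)$ and to $\xi=(0,\beta)$. There are perpendicular unit vectors $e_1,e_2$ that both satisfy its conclusion for both values of $\xi$. We choose them by a fixed rule depending only on $\Gamma'$, $r$ and $t$, so they cost no bits.

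For $e=e_1,e_2$, consider the $O(r)$ strips $j\le x\cdot e^\perp<j+1$ that meet $2Q$. Give each strip the *weight* $g_j=\lceil G_j/t\rceil+1$, with $G_j$ from Lemma 3. The sites of this strip satisfy $|(p(x)-x)\cdot e|\le tg_j$. The sum of all weights is at most $C(r+D/t)\le Cr$. Record them in unary, using $O(r)$ bits.

If $g(x)$ is the larger weight of the two strips through $x$, then $|p(x)-x|\le2tg(x)$.

**Phase 5: the doubtful sites.** Call a site $x$ *doubtful* if it is within $2tg(x)$ of a grid line. If $x$ is not doubtful, the tile of $p(x)$ is the tile containing $x$. For each doubtful site we record the tile of $p(x)$, using $O(1)$ bits.

Consider a strip of direction $e$ and weight $g$, and its sites within $2tg$ of a vertical grid line. For $\xi=(\alpha,0)$, their values $\xi\cdot x$ modulo 1 are covered by $40g$ arcs of length $t$. The differences of sites belonging to one arc are among the vectors counted by $N(e)$. So there are at most $40gN(e)$ such sites. Horizontal grid lines are treated in the same way.

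Every doubtful site is counted in the strip that gives it its weight. By Lemma 4 and (7), the number of doubtful sites is at most

$$Cr\Big(1+rt+\frac t{\varepsilon H}\Big)\le C\Big(r+\frac{r^2+D/\varepsilon}{H}\Big).$$

The code determines the combination. By (5), (6) and Lemma 1(a), its total length is at most

$$Cs^2\big(\sqrt\varepsilon+1/H\big)\le Cn/H .$$

This completes the proof of Theorem 1. ∎

## 5. Dependence on the tile size

### 5.1. THE GROWTH OF $H$

Call a positive number a *norm* if it equals $a^2+ab+b^2$ with rational $a,b$. These are the nonzero norms from $\mathbb Q(\sqrt{-3})$. Squares of nonzero rationals are norms. The number $5/2$ is not, since the exponent of 2 in a norm is even. In this subsection, constants may depend on $\sigma$ and on an auxiliary parameter $\eta\in(0,1)$.

**THEOREM 2.** *Fix $\sigma\ge1$ and let $\varepsilon\to0$.*

*(a) If $\sigma^2$ is a norm, then $H(\sigma,\varepsilon)$ is bounded. Otherwise it tends to infinity.*

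*(b) If $\sigma^2$ is rational but not a norm, then $H(\sigma,\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

*(c) For almost every $\sigma$, $H(\sigma,\varepsilon)=\varepsilon^{-1/3+o(1)}$.*

*Proof.* Part (a) holds because $\sigma^2$ is a norm exactly when $\langle m\sigma\rangle=0$ for some $m$.

In (b), the numbers $|z|^2-m^2\sigma^2$, with $z\in\Lambda$ and $m\ge1$, are nonzero rationals with a fixed denominator. So $\langle m\sigma\rangle\ge c/m$, which gives $H(\sigma,\varepsilon)\ge c\varepsilon^{-1/2}$. Lemma 1(a) gives the opposite bound.

*The lower bound in (c).* In a bounded interval, the values $\sigma$ with $\langle m\sigma\rangle\le m^{-2-\eta}$ lie in $O(m^2)$ intervals of length $2m^{-3-\eta}$. By the Borel–Cantelli lemma, almost every $\sigma$ satisfies $\langle m\sigma\rangle\ge cm^{-2-\eta}$ for all $m$. Hence $H(\sigma,\varepsilon)\ge c\varepsilon^{-1/(3+\eta)}$.

*The upper bound in (c).* We use Fourier analysis in $\log\sigma$, as in [2]. We combine it with the familiar device of bounding a short factor of a Dirichlet polynomial pointwise and the remaining factor in mean square (see e.g. [11]). A short factor is available because $\mathcal L$ is multiplicative.

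Let $M$ be a large power of 2, and let $K=\lceil M^\eta\rceil$. Choose independently and uniformly

- a point $z\in\Lambda$ with $M<|z|\le2M$,
- integers $m\in(M,2M]$ and $h\in(K,2K]$,
- real numbers $U\in[1,2]$ and $Z\in[-M^{-3},M^{-3}]$.

Put $X=\log(|z|/m)$, and let $g$ be the density of $X+Z$. If $X'$ is an independent copy of $X$, then

$$\|g\|_2^2\le M^3\,\Pr\big(|X-X'|\le2M^{-3}\big).$$

With $N=|z|^2$ and $N'=|z'|^2$, this event implies $|Nm'^2-N'm^2|\le CM$.

Fix $m,m'$ with greatest common divisor $d$. The difference $Nm'^2-N'm^2$ has $O(1+M/d^2)$ possible values. Each value determines $N$ modulo $(m/d)^2$, and so leaves $O(d^2)$ pairs $(N,N')$. The number of quadruples $(m,m',N,N')$ is therefore at most

$$C\sum_{d\le2M}(M/d)^2(d^2+M)\le CM^3 .$$

By the divisor bound, each $N$ comes from at most $M^{o(1)}$ points $z$. The total number of choices of $(z,m,z',m')$ has order $M^6$. Hence $\|g\|_2^2\le M^{o(1)}$.

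Let $F$ and $F_0$ be the densities of $X+Z-\log(h/K)$ and $X+Z-\log U$. The characteristic functions of $\log(h/K)$ and $\log U$ differ at $\tau$ by at most $|\tau|/K$, since the first is a Riemann sum for the second. For $K^{1/2}\le|\tau|\le M^7$, the first is $O(K^{-\kappa})$ by van der Corput's estimate, and the second is $O(1/|\tau|)$. Their difference is thus $O(M^{-c})$ for all $|\tau|\le M^7$.

For larger $|\tau|$ we use $|\hat g(\tau)|\le M^3/|\tau|$. Plancherel's theorem gives

$$\|F-F_0\|_2^2\le CM^{-2c}\|g\|_2^2+CM^{-1}\le CM^{-c'}$$

with some $c'>0$.

The density of $-\log U$ is at least 1 on $[-\log2,0]$, and $\Pr(|X|\le0.1)\ge c$. So $F_0\ge c$ on $J=[-0.4,-0.3]$. Consequently $F$ vanishes on a subset of $J$ of measure $O(M^{-c'})$, and these measures are summable over the powers of 2.

For almost every $\sigma$ with $\log\sigma\in J$ and all large such $M$, there are therefore $z,m,h$ with

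$$\Big|\log\sigma-\log\frac{|Kz|}{mh}\Big|\le M^{-3}.$$

Using $mh$ in the definition of $H$, we obtain $H(\sigma,M^{-3})\le CM^{1+\eta}$. Monotonicity in $\varepsilon$ gives $H(\sigma,\varepsilon)\le C\varepsilon^{-(1+\eta)/3}$.

Finally, $H(a\sigma/b,\varepsilon)\le\max\{a,b\}\,H(\sigma,\varepsilon)$ for positive integers $a,b$. So the bound extends to almost every $\sigma>0$. Letting $\eta$ tend to 0 along a sequence proves (c). ∎

Since $4(a^2+ab+b^2)=(2a+b)^2+3b^2$, the proof also gives, for almost every $\vartheta>0$,

$$\min_{x\in\mathbb Z^3,\ 0<|x|<N}|x_1^2+3x_2^2-\vartheta x_3^2|\le N^{-1+o(1)}.$$

Bourgain [2] allows any fixed positive coefficient in place of 3. He obtains this exponent under the Lindelöf hypothesis, and the exponent $-2/5$ unconditionally.

### 5.2. THRESHOLDS CLOSE TO THE OPTIMUM

The inequality $\frac{\sqrt3}2n\le(s+2)^2$ from the proof of Lemma 2, together with the hexagonal packing, gives

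$$\tfrac{\sqrt3}2\,n(f_n^*)^2=1+O(n^{-1/2}).$$

Fix a sufficiently large constant $A$, and suppose that

$$A/n\le f_n^*-\tilde f\le2A/n. \tag{8}$$

For large $n$ we then have $\varepsilon=\Theta(n^{-1/2})$ and $\varepsilon\ge C_0\tilde f$, so both bounds of Theorem 1 apply. For $\sqrt2<\sigma\le10$, consecutive numbers $\sigma/k$ near $f_n^*$ differ by $O(1/n)$. Hence for every large $n$, some $\tilde f=\sigma/k$ satisfies (8). Theorems 1 and 2 and Lemma 1(a) now give the following.

**THEOREM 3.** *Let $n\to\infty$ and assume (8). Every tiling satisfying (1) has at least $\exp(cn^{3/4})$ feasible combinations. For $k\times k$ tilings with a fixed value $\sigma=k\tilde f\in(\sqrt2,10]$, the growth of $\log T$ is given by Table I, with constants depending on $\sigma$. Whenever $\sigma^2$ is not a norm, $\log T=o(n)$.*

*Table I. The number $T$ of feasible combinations under assumption (8).*

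| Ratio $\sigma$ of $\tilde f$ to the tile side | Example | $\log T$ |
|---|---|---|
| $\sigma^2$ is a norm | $3/2,\ 8/5,\ \sqrt3$ | $\Theta(n)$ |
| almost every $\sigma$ | | $n^{5/6+o(1)}$ |
| $\sigma^2$ is rational, not a norm | $\sqrt{5/2}$ | $\Theta(n^{3/4})$ |

The upper bound also applies to the optimal packings themselves.

**COROLLARY 1.** *For large $n$, the $k\times k$ tiling with $k=\lceil\sqrt{5/2}\,/f_n^*\rceil$ has at most $\exp(Cn^{3/4})$ combinations that contain an optimal packing of $n$ points.*

*Proof.* These combinations are feasible for $\tilde f=\sqrt{5/2}\,/k=f_n^*-O(1/n)$, and this value has $\varepsilon=\Theta(n^{-1/2})$. Apply the upper bound of Theorem 1 and Theorem 2(b). ∎

## 6. Summary and conclusions

Under (1), (2) and $\varepsilon\ge C_0\tilde f$, the number of feasible tile combinations is $\exp(\Theta(n/H))$. The quantity $H$ measures how nearly the grid is commensurate with a hexagonal lattice of spacing $\tilde f$. For thresholds satisfying (8), rational ratios of $\tilde f$ to the tile side leave exponentially many combinations, however strong the feasibility tests are. The ratio $\sqrt{5/2}$ leaves $\exp(\Theta(n^{3/4}))$, and no tiling satisfying (1) achieves a smaller order in the exponent.

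For $\tilde f=f_n^*$ we have proved only an upper bound, and the true order in that case is left open. Our results count the surviving combinations. They do not bound the time needed to decide whether a given combination is feasible.
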